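\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Leg}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Pc}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\WP}{\textsf{W[P]}}

\title{On the Complexity of Strategic Amendment Voting:\\ Every Intransitive Euclidean Legislature\\ Simulates Boolean Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the amendment procedure, a legislature works through an agenda by pairwise votes. With sincere voters, control by adding or deleting candidates is known to be easy. We determine what happens when voters act strategically, by backward induction under complete information. Fix any legislature with Euclidean preferences on $\R^d$ and any decision rule in which winning coalitions pairwise intersect, so that the voters are not part of the input. We prove a dichotomy. If the relation ``a winning coalition prefers $y$ to $y'$'' is transitive on $\R^d$, then the winner is computable in logarithmic space and the four standard candidate control problems are in \Pc. Otherwise, the legislature simulates every Boolean circuit on an agenda of linear length. Winner determination is then \Pc-complete, and all four control problems are \NP-complete and \WP-complete with respect to the budget. The hard side contains every legislature with no three collinear ideal points, under every quota above one half and below unanimity. The simulation also works for concave polynomial utilities on a compact convex policy space whenever the core is empty. Finally, when the voters are part of the input, the four voter control problems are \WP-complete for majority voting in the plane.
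\end{abstract}

\section{Introduction}

The amendment procedure starts from the first candidate on an agenda. Each later candidate is put to a vote against the current incumbent, and the last incumbent is adopted. The successive procedure instead accepts or rejects the candidates one at a time. Bredereck et al.~\cite{BCNW} asked whether computational complexity protects these two parliamentary procedures from interference. Yang~\cite{Yang} studied the eight standard control problems~\cite{BTT,HHR}, in which a controller adds or deletes candidates or voters to make a given candidate win or lose. For the amendment procedure, all four candidate control problems turned out to be polynomial-time solvable, and Yang concluded that the successive procedure resists candidate control better.

In that analysis the voters are sincere, and their rankings are arbitrary and part of the input. The classical theory of legislatures uses a different model. Candidates are points of a policy space, the members of the chamber are given, and they vote with a view to the final outcome~\cite{Farq}. McKelvey~\cite{McK} showed that, without an unbeaten point, sincere majority voting by Euclidean voters can be led from any point to any other. Schofield~\cite{Sch78,Sch84} related the absence of an unbeaten point to local voting cycles. Shepsle and Weingast~\cite{SW} and Banks~\cite{Banks} showed that strategic voting limits this instability by confining the outcome to the uncovered set. Barber\`a and Gerber~\cite{BG} characterized the attainable strategic outcomes for arbitrary quotas.

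We ask \emph{which legislatures} are protected from candidate control in this model, and give a complete answer for Euclidean preferences. Say that $y$ beats $y'$ if a winning coalition prefers $y$ to $y'$. We prove the following.

\begin{itemize}
\item \textbf{Simulation.} Fix a legislature with polynomial utilities whose beats relation fails to be transitive to first order at some interior point (Definition~\ref{def-local}). Every Boolean circuit can be turned into an agenda of linear length, with one optional candidate per input, whose strategic winner gives the value of the circuit (Theorem~\ref{thm-sim}). Hence winner determination is \Pc-complete, and candidate control is \NP-complete and \WP-complete (Theorem~\ref{thm-hard}).

\item \textbf{Dichotomy.} For Euclidean preferences on $\R^d$, these conclusions hold whenever the beats relation is not transitive. If it is transitive, all these problems are easy (Theorem~\ref{thm-dich}). This covers every dimension, all rational ideal points, and majority, supermajority, weighted and bicameral rules alike.

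\item \textbf{Empty core.} For concave polynomial utilities on a compact convex policy space, the simulation applies whenever every point is beaten (Theorem~\ref{thm-core}). The hypothesis behind the classical instability theorems thus also has a computational consequence for strategic voters.

\item \textbf{Voter control.} If the voters are part of the input, the four voter control problems are \NP-complete and \WP-complete for majority voting in the Euclidean plane (Theorem~\ref{thm-voter}).
\end{itemize}
Table~\ref{tab} compares the procedures.

The closest earlier hardness result is due to Woeginger~\cite{Woe}: recognizing Banks winners, that is, deciding whether some \emph{ordering} of the agenda makes a candidate the strategic winner, is \NP-complete. Bachmeier et al.~\cite{Bach} extended it to a constant number of voters. Few voters were also considered by Chen et al.~\cite{CFNT} for candidate control under other rules, and by Peters~\cite{Peters} and Madarasi~\cite{Mad}, who proved Kemeny's rule hard for three voters. Escoffier, Spanjaard, and Tydrichov\'a~\cite{EST} realized arbitrary tournaments in the Euclidean plane with a growing number of voters. In all of these works the reduction designs the voters. In Theorems~\ref{thm-sim}--\ref{thm-core} the voters are given, and the reduction may only place candidates.

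\begin{table}[t]
\centering
\caption{Complexity for a fixed Euclidean legislature. Candidate control means each of CCAC, CCDC, DCAC and DCDC, and the parameter is the budget. For majority voting, the control results in the first row are due to Yang~\cite{Yang}.}
\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
procedure & winner & candidate control & \\
\midrule
sincere amendment & logspace & \Pc & Cor.~\ref{cor-others}\\
sincere successive & logspace & \Pc & Cor.~\ref{cor-others}\\
strategic successive & logspace & \Pc & Cor.~\ref{cor-others}\\
\midrule
strategic amendment, transitive & logspace & \Pc & Thm.~\ref{thm-dich}\\
strategic amendment, intransitive & \Pc-complete & \NP- and \WP-complete & Thm.~\ref{thm-dich}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivation}

There are two reasons to study this model.

First, amendments are themselves strategic instruments. A proposal may be tabled only because voters who foresee it will change their earlier votes, and Enelow and Koehler~\cite{EK} document strategic voting on amendments in the U.S.\ Congress. An analysis of candidate control with sincere voters cannot capture this effect.

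Second, a hardness proof says little about an actual chamber if it needs many voters with unstructured rankings. Such proofs often break down for single-peaked preferences, and Yang~\cite{Yang} names structured preferences as a direction for further work. Our dichotomy gives the exact boundary for Euclidean preferences. One dimension is always easy, while three noncollinear voters in the plane under majority rule are already hard.

\subsection{Organization}

Section~\ref{sec-pre} defines the model. Section~\ref{sec-res} proves the simulation theorem and applies it to candidate control, to Euclidean legislatures, to empty cores, and to voter control. Section~\ref{sec-lb} derives quantitative lower bounds, and Section~\ref{sec-con} concludes.

\section{Preliminaries}
\label{sec-pre}

We write $[M]=\{1,\dots,M\}$. For parameterized complexity we refer to Downey and Fellows~\cite{DF}.

\subsection{Legislatures and Elections}

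A \emph{legislature} $\Leg=(N,\W,X,(u_i)_{i\in N})$ consists of
\begin{itemize}
\item a finite set $N$ of voters;
\item a nonempty family $\W$ of \emph{winning coalitions} in $N$, closed under supersets, any two of which intersect;
\item a convex \emph{policy space} $X\subseteq\R^d$ with nonempty interior; and
\item for each voter $i$, a nonconstant polynomial utility $u_i$ with rational coefficients.
\end{itemize}
The legislature is \emph{Euclidean} if $X=\R^d$ and $u_i(y)=-\|y-z_i\|^2$ for rational \emph{ideal points}~$z_i$. A point $y$ \emph{beats} $y'$ if $\{i: u_i(y)>u_i(y')\}\in\W$. This relation is asymmetric because winning coalitions intersect. We call $\Leg$ \emph{transitive} if the relation is transitive on $X$, and \emph{intransitive} otherwise. The \emph{core} is the set of points of $X$ that no point of $X$ beats.

\emph{Candidates} are rational points of $X$. An \emph{agenda} is an ordering $(c_1,\dots,c_m)$ of a finite set of candidates, and the candidates after $c_j$ are its \emph{successors}. In the amendment procedure, $c_1$ is the first incumbent. For $j=2,\dots,m$, the challenger $c_j$ replaces the incumbent if its supporters form a winning coalition. A sincere voter supports the challenger if she strictly prefers it to the incumbent. Under majority rule a tied challenge fails. (In~\cite{Yang} it succeeds. The conventions agree for an odd number of voters with strict preferences.)

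A \emph{strategic} voter supports the challenger if she strictly prefers the final outcome after its adoption to the final outcome after its rejection. Let $F(y,j)$ be the final outcome when $y$ is the incumbent and $c_j,\dots,c_m$ remain. Then $F(y,m+1)=y$ and, writing $o_j=F(c_j,j+1)$,
\begin{equation}
\label{eq-rec}
F(y,j)=\begin{cases} o_j & \text{if $o_j$ beats $F(y,j+1)$,}\\ F(y,j+1) & \text{otherwise.}\end{cases}
\end{equation}
The \emph{strategic amendment winner}, or simply the \emph{winner}, is $o_1$.

To \emph{sweep} a list from $y$ means to start with $y$ as the current candidate, go through the list, and make an entry the current candidate whenever it beats the current one. By~\eqref{eq-rec}, $o_j$ is the result of sweeping $(o_m,\dots,o_{j+1})$ from $c_j$. So the winner can be found with $O(m^2)$ comparisons.

We use the successive procedure only for comparison. Its sincere winner is the first candidate that some winning coalition prefers to all of its successors. By backward induction, its strategic winner is the result of sweeping $(c_{m-1},\dots,c_1)$ from $c_m$.

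\subsection{Election Control Problems}

Fix a legislature. An instance of a \emph{candidate control problem} consists of a set $C$ of registered candidates, a distinguished candidate in $C$, a set $D$ of unregistered candidates, an agenda on $C\cup D$, and a budget $k$. In CCAC and DCAC, the controller may add at most $k$ candidates from $D$. In CCDC and DCDC, $D$ is empty and the controller may delete at most $k$ candidates other than the distinguished one. The agenda is then restricted to the participating candidates. The constructive problems (CC) ask whether the distinguished candidate can be made the winner, and the destructive problems (DC) ask whether it can be made to lose.

In the \emph{voter control problems}, the voters are part of the input, and the winning coalitions are the strict majorities of the participating voters. The controller adds at most $k$ voters from a given pool (CCAV, DCAV) or deletes at most $k$ voters (CCDV, DCDV).

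Unless stated otherwise, all problems refer to the strategic amendment winner, and the parameter is $k$. One can guess at most $k$ candidates or voters and compute the winner in polynomial time, so all eight problems belong to \NP{} and to \WP.

\subsection{Auxiliary Problems}

A circuit $\Phi$ has binary AND and OR gates and NOT gates, listed in topological order. Its size $|\Phi|$ counts inputs and gates. Evaluating a circuit on a given input is \Pc-complete under logspace reductions~\cite{Lad}. \textsc{Weighted Circuit Satisfiability} (WCS) asks whether a circuit $\Phi$ with $n$ inputs accepts an input with exactly $k$ ones. It is \NP-complete, and \WP-complete with respect to $k$~\cite{DF}. We assume that $1\le k<n$. By adding a counter to $\Phi$, we also assume that $\Phi$ rejects every input that does not have exactly $k$ ones.

\section{Our Results}
\label{sec-res}

We begin with a description of the winner. Working backwards through the agenda, call a candidate \emph{viable} if no viable successor beats it. For tournaments, part~(a) below is the algorithm of Shepsle and Weingast~\cite{SW}, and the winner is the first viable candidate. Deleting the word ``viable'' from ``no viable successor'' gives, for tournaments, Yang's full-amendment procedure~\cite{Yang}.

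\begin{lemma}
\label{lem-viable}
Let $(c_1,\dots,c_m)$ be an agenda.
\begin{enumerate}
\item[(a)] If $c_j$ is viable, then $o_j=c_j$. Otherwise, $o_j$ is a viable successor of $c_j$. In particular, $c_1$ wins if and only if it is viable.
\item[(b)] If the legislature is transitive, the winner is the result of sweeping $(c_m,\dots,c_2)$ from~$c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By backward induction, $\{o_{j+1},\dots,o_m\}$ is the set of viable successors of $c_j$. If none of them beats $c_j$, the sweep defining $o_j$ makes no replacement. Otherwise it makes at least one, and ends in this set.

(b) During any sweep, no entry already passed beats the current candidate. Indeed, if an earlier entry beat a new current candidate, then by transitivity it would beat the previous current candidate. Now sweep $(o_m,\dots,o_2)$ and $(c_m,\dots,c_2)$ from $c_1$ in parallel, and suppose that the current candidates agree before position $j$. If $c_j$ is viable, the two entries are equal. If not, $o_j$ has already occurred in the first list and causes no replacement. Also, an earlier entry of the second list beats $c_j$, so by transitivity $c_j$ cannot beat the current candidate. Hence the two sweeps agree throughout.
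\end{proof}

\subsection{A Grid in the Policy Space}

For $x\in X$ and $v\in\R^d$, let
\[
\mu_x(v)=\max_{S\in\W}\ \min_{i\in S}\ \ip{\nabla u_i(x)}{v}.
\]
This function is continuous in $(x,v)$ and positively homogeneous in $v$. It is positive exactly when the voters with $\ip{\nabla u_i(x)}{v}>0$ form a winning coalition. The coalitions attaining $\mu_x(v)$ and $\mu_x(-v)$ share a voter, so
\begin{equation}
\label{eq-proper}
\mu_x(v)+\mu_x(-v)\le 0.
\end{equation}
It follows that
\begin{equation}
\label{eq-line}
\mu_x(a+b)\ge\mu_x(a)+\mu_x(b)\quad\text{whenever $a$ and $b$ are linearly dependent.}
\end{equation}
Indeed, equality holds if one vector is a nonnegative multiple of the other. Otherwise we may assume $b=-\lambda a$ with $0<\lambda\le1$, and~\eqref{eq-proper} gives $(1-\lambda)\mu_x(a)\ge\mu_x(a)+\lambda\mu_x(-a)$.

\begin{definition}
\label{def-local}
A legislature is \emph{locally intransitive} if there are an interior point $x$ of $X$ and vectors $a,b$ with $\mu_x(a)>0$, $\mu_x(b)>0$, and $\mu_x(a+b)<0$.
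\end{definition}

The definition does not require a voting cycle. The next lemma shows that every locally intransitive legislature contains the same combinatorial pattern. For three voters the pattern is as follows. One voter cares only about height. The other two disagree about any two columns, which lets the first voter decide, but within a column they both oppose her.

\begin{lemma}
\label{lem-grid}
Let $\Leg$ be locally intransitive. There is a constant $\gamma>0$ such that, for every $M\ge2$, one can compute in space $O(\log M)$ rational points $y(c,h)$, $c,h\in[M]$, with the following property. Say that a point lies in \emph{column} $c$ at \emph{height} $h$ if it is within distance $\gamma M^{-2}$ of $y(c,h)$. All such points belong to $X$. If $y$ lies in column $c$ at height $h$, and $y'$ lies in column $c'$ at height $h'$, then:
\begin{enumerate}
\item[(G1)] if $c=c'$ and $h<h'$, then $y$ beats $y'$;
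\item[(G2)] if $c\ne c'$ and $h<h'$, then $y$ does not beat $y'$;
\item[(G3)] if $c>c'$ and $h>h'$, then $y$ beats $y'$;
\item[(G4)] if $c=1$ and $c'=M$, then $\|y-y'\|\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in the proof depend only on $\Leg$.

\medskip\noindent\textbf{Step 1: Choosing a generic point.}
The triples $(x,a,b)$ in Definition~\ref{def-local} form an open set, and each $\ip{\nabla u_i(x)}{a}$ is a nonzero polynomial in $(x,a)$. We can therefore choose a rational triple with $\ip{\nabla u_i(x)}{a}\ne0$ for all $i$. By~\eqref{eq-line}, $a$ and $b$ are linearly independent. Define the polynomials
\[
f_i(s,t)=u_i(x+sa-tb),\qquad J_{ij}=\partial_sf_i\,\partial_tf_j-\partial_tf_i\,\partial_sf_j .
\]
Moving $x$ within the plane $x+\R a+\R b$ only translates these polynomials. After a small rational move of this kind, each $J_{ij}$ is either identically zero or nonzero at $(0,0)$, and the strict inequalities above still hold.

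\medskip\noindent\textbf{Step 2: Finding the pivotal voters.}
The continuous function $\tau\mapsto\mu_x(a+\tau b)$ is positive at $0$ and negative at $1$. It has finitely many zeros, since each is a zero of one of the nonzero affine functions $\tau\mapsto\ip{\nabla u_i(x)}{a+\tau b}$. So there is $\tau_0\in(0,1)$ such that it is positive just below $\tau_0$ and negative just above $\tau_0$. Let $e=a+\tau_0b$.

Partition $N$ into $A$, $B$, and $K$ according to whether $\ip{\nabla u_i(x)}{e}$ is positive, negative, or zero. For $i\in K$ we have
\[
\partial_tf_i(0,0)=-\ip{\nabla u_i(x)}{b}=\ip{\nabla u_i(x)}{a}/\tau_0\ne0 .
\]
Split $K$ into $K^+$ and $K^-$ by the sign of this number. The voters with $\ip{\nabla u_i(x)}{a+\tau b}>0$ are $A\cup K^+$ just below $\tau_0$, and $A\cup K^-$ just above it. Hence
\begin{equation}
\label{eq-coal}
A\cup K^+\in\W,\qquad A\cup K^-\notin\W,\qquad B\cup K^-\notin\W,
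\end{equation}
where the third statement holds because $B\cup K^-$ is disjoint from $A\cup K^+$. The first two statements imply $K^+\ne\emptyset$. Fix a voter $\pi\in K^+$. Since $\mu_x(b)>0$, we can also fix a winning coalition $S$ with $\partial_tf_i(0,0)<0$ for all $i\in S$.

\medskip\noindent\textbf{Step 3: Using the utility of $\pi$ as a coordinate.}
As $\partial_tf_\pi(0,0)>0$, the implicit function theorem gives a smooth function $t(s,\eta)$ on a square $[-\delta,\delta]^2$ with $t(0,0)=0$ and $f_\pi(s,t(s,\eta))=f_\pi(0,0)+\eta$. Let $Y(s,\eta)=x+sa-t(s,\eta)b$ and $U_i=u_i\circ Y$. Then
\[
\partial_sU_i=\frac{J_{i\pi}}{\partial_tf_\pi},\qquad \partial_\eta U_i=\frac{\partial_tf_i}{\partial_tf_\pi}.
\]
At the origin $\partial_sf_\pi=\tau_0\,\partial_tf_\pi$, so $\partial_sU_i(0,0)=\ip{\nabla u_i(x)}{e}$. For $i\in K$ this gives $J_{i\pi}(0,0)=0$, and by Step~1, $J_{i\pi}$ vanishes identically. After shrinking $\delta$ to a suitable rational, $Y$ maps the square into the interior of $X$, and there are rationals $\alpha,\beta>0$ such that throughout the square
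\begin{align*}
\partial_sU_i&\ge\alpha\ \ (i\in A), & \partial_sU_i&\le-\alpha\ \ (i\in B), & \partial_sU_i&=0\ \ (i\in K),\\
\partial_\eta U_i&\ge\alpha\ \ (i\in K^+), & \partial_\eta U_i&\le-\alpha\ \ (i\in K^-\cup S), & |\partial_\eta U_i|&\le\beta\ \ (i\in N).
\end{align*}

\medskip\noindent\textbf{Step 4: Placing the grid.}
Let $\lambda=\min\{\delta,\alpha\delta/(2\beta)\}$ and $\hat y(c,h)=Y(\delta c/M,\lambda h/M^2)$. Compare two of these points with different heights.
\begin{itemize}
\item Voters in $K^+$ prefer the higher point and voters in $K^-$ the lower one, by a utility margin of at least $\alpha\lambda/M^2$.
\item If the columns are equal, voters in $S$ prefer the lower point, by at least $\alpha\lambda/M^2$.
\item If the columns differ, voters in $A$ prefer the larger column and voters in $B$ the smaller one, by at least $\alpha\delta/M-\beta\lambda/M\ge\alpha\delta/(2M)$.
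\end{itemize}
So (G1) holds because $S$ is winning. In (G2), the voters who prefer $y$ are exactly $A\cup K^-$ or exactly $B\cup K^-$. In (G3), they are $A\cup K^+$. Both claims follow from~\eqref{eq-coal}. Points in columns $1$ and $M$ are at distance at least $(\delta/2)\operatorname{dist}(a,\R b)>0$.

All margins are $\Omega(M^{-2})$, and the utilities are Lipschitz near the image of the square. Thus, for a small enough $\gamma$, all points within $2\gamma M^{-2}$ of the $\hat y(c,h)$ belong to $X$ and satisfy (G1)--(G4). It remains to compute a rational $y(c,h)$ within $\gamma M^{-2}$ of $\hat y(c,h)$. For small $\delta$, each $f_\pi(s,\cdot)$ is increasing on a fixed interval containing the values of $t(s,\eta)$. We search that interval in rational steps of length $\Theta(M^{-2})$ until $f_\pi(\delta c/M,\cdot)$ passes $f_\pi(0,0)+\lambda h/M^2$. All numbers involved have $O(\log M)$ bits.
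\end{proof}

\subsection{Simulating Circuits}

Viability is a greedy rule of the same kind as the lexicographically first maximal independent set, which Cook~\cite{Cook} proved \Pc-complete. That proof chooses the graph freely, whereas we have only the pattern (G1)--(G3). We use the columns as memory cells.

We list candidates in the \emph{reverse} of their agenda order. A candidate is then viable if no viable candidate listed before it beats it. At any point of the list, a column is \emph{marked} if it contains a viable candidate listed so far.

Let $I$ and $O$ be sets of columns such that every column in $I$ is larger than every column in $O$. The \emph{stage} $I\to O$ consists of one \emph{reader} in each column of $I$ and one \emph{writer} in each column of $O$. Their heights are distinct and exceed all heights used before, and all writers are lower than all readers. We list the readers by increasing height, and then the writers by increasing height.

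\begin{lemma}
\label{lem-stage}
If all columns of $I$ are marked, the stage $I\to O$ adds $O$ to the set of marked columns. Otherwise, it adds $I$. No other column becomes marked.
\end{lemma}

\begin{proof}
Every candidate listed before a reader is lower than it. By (G1) and (G2), the reader is viable exactly when its column is unmarked. If some column of $I$ is unmarked, its reader is therefore viable, and it beats all writers by (G3). Then no writer is viable, and all of $I$ ends up marked. If all of $I$ is marked, no reader is viable. Every viable candidate listed before a writer is then lower than it, so the writer is viable exactly when its column is unmarked.
\end{proof}

\begin{theorem}
\label{thm-sim}
Let $\Leg$ be a locally intransitive legislature. There are a constant $\gamma>0$ and a logspace algorithm with the following property. Given a circuit $\Phi$ with $n$ inputs, it outputs disjoint candidate sets $C$ and $D=\{d_1,\dots,d_n\}$ of total size $M=O(|\Phi|)$, and an agenda on $C\cup D$ that begins with two candidates $p,q\in C$. For every $\xi\in\{0,1\}^n$, the strategic amendment winner of $C\cup\{d_i:\xi_i=1\}$ is
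\[
p\ \text{ if }\Phi(\xi)=1,\qquad q\ \text{ if }\Phi(\xi)=0 .
\]
Moreover, $\|p-q\|\ge\gamma$. These statements remain true if every candidate is moved by at most $\gamma M^{-2}$.
\end{theorem}

\begin{proof}
Using De Morgan's laws, compute a monotone circuit $G$ of size $O(|\Phi|)$ that outputs $\neg\Phi(\xi)$ when its $2n$ input nodes receive the literals $\xi_1,\bar\xi_1,\dots,\xi_n,\bar\xi_n$. Order its nodes topologically, starting with these literals in this order and ending with the output gate.

Give each node $g$ its own set $I_g$ of columns: two columns if $g$ is an AND gate, and one otherwise. Attach the two wires entering an AND gate to its two different columns, and both wires entering an OR gate to its single column. Let $O_g$ be the set of columns to which the wires leaving $g$ are attached. For the output gate, let $O_g=\{1\}$. Number the columns in the sets $I_g$ consecutively from $2$, giving larger numbers to earlier nodes. Then $I_g\to O_g$ and $I_{\xi_i}\to I_{\bar\xi_i}$ are valid stages. The list has three parts.
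\begin{enumerate}
\item[(1)] For $i=1,\dots,n$, the stage $I_{\xi_i}\to I_{\bar\xi_i}$. Its reader is $d_i$.
\item[(2)] For each node $g$ in order, the stage $I_g\to O_g$.
\item[(3)] A candidate $q$ in column $M$ and then a candidate $p$ in column $1$, each higher than everything listed before it.
\end{enumerate}
Here $M=O(|\Phi|)$ is the length of the list, and $C$ consists of all listed candidates outside~$D$. Every column of every $I_g$ contains a reader, so these columns lie between $2$ and $M-1$. We place the candidates by Lemma~\ref{lem-grid}, and the agenda is the reversed list. This can be done in logarithmic space.

Consider part~(1). If $d_i$ participates, its stage marks $I_{\xi_i}$ and not $I_{\bar\xi_i}$, by Lemma~\ref{lem-stage}. If $d_i$ is absent, the writer of that stage is viable by (G2), so $I_{\bar\xi_i}$ is marked and $I_{\xi_i}$ is not. Thus part~(1) marks exactly the columns of the true literals.

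For part~(2), evaluate $G$ with an input node set to $1$ exactly when its column is marked after part~(1). We claim that, just before the stage of a node $g$, all of $I_g$ is marked if and only if $g$ has value $1$. This holds for input nodes by definition. If $g$ is a gate, the only earlier candidates in a column of $I_g$ are writers of nodes with a wire attached to that column. By induction and Lemma~\ref{lem-stage}, the column is marked exactly when one of these nodes has value~$1$. This proves the claim for both gate types.

Let $w$ be the writer of the output gate. It is the only candidate in column $1$ other than $p$, and by the claim it is viable exactly when $G$ outputs $1$. The agenda begins with $p,q,w$. By (G1) and (G2), $w$ is the only candidate that beats $p$, and $q$ is viable.
\begin{description}
\item[Case 1: $G$ outputs $0$.] Then $w$ is not viable. So $p$ is viable, and it wins by Lemma~\ref{lem-viable}.
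\item[Case 2: $G$ outputs $1$.] By Lemma~\ref{lem-viable}, $o_2=q$, $o_3=w$, and all further $o_j$ are successors of $w$. The sweep defining $o_1$ keeps $p$ until it reaches $o_3$, where it switches to $w$. Since $q$ beats $w$ by (G3), it ends at $q$.
\end{description}
Finally, (G4) gives $\|p-q\|\ge\gamma$. We have used only (G1)--(G4), so the candidates may be moved as stated.
\end{proof}

\subsection{Candidate Control}

\begin{theorem}
\label{thm-hard}
Fix a locally intransitive legislature.
\begin{enumerate}
\item[(a)] Deciding whether a given candidate is the strategic amendment winner is \Pc-complete.
\item[(b)] CCAC, DCAC, CCDC, and DCDC are \NP-complete, and \WP-complete with respect to $k$. This holds even if the distinguished candidate is first on the agenda.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership was noted in Section~\ref{sec-pre}. Theorem~\ref{thm-sim} reduces circuit evaluation to winner determination, which proves~(a). For~(b), let $(\Phi,k)$ be an instance of WCS. In each reduction the distinguished candidate is $p$ and the budget is $k$.

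For CCAC, apply Theorem~\ref{thm-sim} to $\Phi$. Adding $\{d_i:\xi_i=1\}$ makes $p$ win exactly when $\Phi(\xi)=1$, and every such $\xi$ has exactly $k$ ones. For DCAC, use $\neg\Phi$ instead.

For CCDC, apply Theorem~\ref{thm-sim} to the circuit $\xi\mapsto\Phi(\bar\xi)$, where $\bar\xi$ is the bitwise complement. Register all of $C\cup D$. Replace each candidate in $C\setminus\{p\}$ by a group of $k+1$ distinct copies that are consecutive on the agenda and lie in its column at its height. Regard $p$ and each $d_i$ as a group of size one. Whether a candidate beats a later-listed candidate of another group depends only on the two groups. Indeed, if the first candidate is lower, then (G1) or (G2) applies. If it is higher, the two are a reader and a writer of the same stage, and (G3) applies.

Suppose that at most $k$ candidates are deleted, and let $\xi_i=1$ exactly when $d_i$ is among them. Every group of copies keeps a member. By induction along the list, a remaining group contains a viable candidate if and only if its original is viable in $C\cup\{d_i:\xi_i=0\}$. If the original is viable, so is the first-listed remaining member. If it is not, a viable candidate of an earlier group beats every member. By Lemma~\ref{lem-viable}, $p$ therefore wins exactly when $\Phi(\xi)=1$.

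$(\Rightarrow)$ If $\Phi$ accepts $\xi$, then deleting the $k$ candidates $d_i$ with $\xi_i=1$ makes $p$ win.

$(\Leftarrow)$ If deleting at most $k$ candidates makes $p$ win, then $\Phi$ accepts the associated $\xi$, so $(\Phi,k)$ is a Yes-instance.

For DCDC, use the same construction for $\xi\mapsto\neg\Phi(\bar\xi)$.
\end{proof}

For comparison, under sincere majority voting the amendment procedure is immune to CCAC and DCDC when the distinguished candidate is first~\cite{Yang}.

\subsection{The Dichotomy for Euclidean Legislatures}

The tractable side uses a standard dynamic program. Call a procedure \emph{one-pass} if, given the first candidate in advance, its winner can be computed by reading the agenda once in a fixed direction, storing a constant number of candidates and updating them in polynomial time.

\begin{lemma}
\label{lem-pass}
For a one-pass procedure, the four candidate control problems are in \Pc.
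\end{lemma}

\begin{proof}
Try every choice of the first participating candidate. Build a layered digraph whose vertices are pairs of an agenda position and a memory state. It has polynomial size. An arc either includes the next candidate and updates the state, or omits it and keeps the state. Keep only the arcs allowed by the problem and by the chosen first candidate. An arc costs $1$ if it adds or deletes a candidate, and $0$ otherwise. Shortest paths now give the minimum cost of each possible winner.
\end{proof}

\begin{corollary}
\label{cor-others}
Fix any legislature. For the sincere amendment, sincere successive, and strategic successive procedures, the winner is computable in logarithmic space and the four candidate control problems are in \Pc.
\end{corollary}

\begin{proof}
The first and third procedures are single sweeps. For the second, read the agenda backwards. Store a favorite candidate so far for each voter, together with the most recently read candidate that a winning coalition prefers to all its successors. Each of these passes stores $O(1)$ indices, and the utilities of two candidates can be compared in logarithmic space.
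\end{proof}

For a Euclidean legislature, define
\[
g(v)=\max_{S\in\W}\ \min_{i\in S}\ \ip{z_i}{v}.
\]
Under majority rule with an odd number of voters, $g(v)$ is the median of the numbers $\ip{z_i}{v}$.

\begin{theorem}
\label{thm-dich}
For every Euclidean legislature $\Leg$, exactly one of the following holds.
\begin{enumerate}
\item[(a)] The function $g$ is concave and $\Leg$ is transitive. The strategic amendment winner is computable in logarithmic space, and CCAC, DCAC, CCDC, and DCDC are in \Pc.
\item[(b)] The function $g$ is not concave, and $\Leg$ is intransitive and locally intransitive. Hence $\Leg$ simulates all circuits as in Theorem~\ref{thm-sim}, winner determination is \Pc-complete, and the four problems are \NP-complete and \WP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Expanding the squared distances gives $\mu_x(v)=2(g(v)-\ip{x}{v})$ and
\begin{equation}
\label{eq-beats}
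y\text{ beats }y'\iff 2g(y-y')>\|y\|^2-\|y'\|^2 .
\end{equation}
Since $g$ is positively homogeneous, it is concave if and only if $g(a+b)\ge g(a)+g(b)$ for all $a$ and $b$.

Suppose that $g$ is concave. Adding two instances of~\eqref{eq-beats} shows that $\Leg$ is transitive. By Lemma~\ref{lem-viable}(b), the winner is the result of a single sweep from the first candidate. This takes logarithmic space, and Lemma~\ref{lem-pass} applies.

Otherwise, there are $a,b$ with $\Delta=g(a)+g(b)-g(a+b)>0$. They are linearly independent by~\eqref{eq-line}, since $g=\mu_0/2$. So there is a point $x$ with
\[
\ip{x}{a}=g(a)-\Delta/3,\qquad \ip{x}{b}=g(b)-\Delta/3 .
\]
Then $\mu_x(a)=\mu_x(b)=2\Delta/3$ and $\mu_x(a+b)=-2\Delta/3$. Thus $\Leg$ is locally intransitive, and Theorems~\ref{thm-sim} and~\ref{thm-hard} apply. For small $\varepsilon>0$, the point $x+\varepsilon(a+b)$ beats $x+\varepsilon a$, which beats $x$, while $x+\varepsilon(a+b)$ does not beat $x$. So $\Leg$ is intransitive.
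\end{proof}

The next corollary locates the familiar legislatures. The equivalence in part~(b) between transitivity and a nonempty core goes back to Davis, DeGroot, and Hinich~\cite{DDH}.

\begin{corollary}
\label{cor-quota}
Let $\Leg$ be a Euclidean legislature.
\begin{enumerate}
\item[(a)] If $d=1$, or if $N$ is the only winning coalition, then $\Leg$ is on the easy side of Theorem~\ref{thm-dich}.
\item[(b)] Under majority rule with $|N|$ odd, $\Leg$ is on the hard side if and only if its core is empty.
\item[(c)] Suppose that no three ideal points are collinear, and that the winning coalitions are those with at least $\ell$ members, for an integer $\ell$ with $|N|/2<\ell<|N|$. Then $\Leg$ is on the hard side.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $d=1$, use~\eqref{eq-line}. Under unanimity, $g$ is a minimum of linear functions.

(b) Here $g(-v)=-g(v)$, so $g$ is concave exactly when it is linear. By~\eqref{eq-beats} and homogeneity, $x$ is in the core exactly when $g(v)\le\ip{x}{v}$ for all $v$. As $g$ is odd, this means that $g(v)=\ip{x}{v}$ for all $v$.

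(c) Here $g(v)$ is the $\ell$-th largest of the numbers $\ip{z_i}{v}$. Choose a two-dimensional subspace in which no three projected ideal points are collinear, and rotate $v$ within it by half a turn, starting from a direction without ties. This reverses the order of the voters, so the set of the $\ell$ highest voters changes. Hence at some $v_0\neq0$ the $\ell$-th and $(\ell+1)$-th largest numbers coincide. Exactly two voters $i,j$ attain this value. Near $v_0$ we have $g(v)=\max\{\ip{z_i}{v},\ip{z_j}{v}\}$ with $z_i\ne z_j$, which is not concave.
\end{proof}

\subsection{Legislatures with an Empty Core}

We now leave Euclidean preferences. The fixed-point argument below follows the idea of Schofield~\cite{Sch84} that an empty core forces a local cycle. We use Browder's theorem~\cite{Bro}: if $X\subseteq\R^d$ is nonempty, compact and convex, each $T(x)\subseteq X$ is nonempty and convex, and each set $\{x:y\in T(x)\}$ is open in $X$, then $x\in T(x)$ for some $x\in X$.

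\begin{theorem}
\label{thm-core}
Let $\Leg$ be a legislature whose policy space $X$ is compact and whose utilities are concave on $X$. If its core is empty, then $\Leg$ is locally intransitive, so Theorems~\ref{thm-sim} and~\ref{thm-hard} apply to it.
\end{theorem}

\begin{proof}
Let $T(x)$ be the convex hull of $\{y\in X:\mu_x(y-x)>0\}$. If $y$ beats $x$, then $\mu_x(y-x)>0$ by concavity, so $T(x)$ is nonempty. Membership of a point in $T(x)$ is witnessed by finitely many strict inequalities, so it is an open condition on $x$. Browder's theorem gives a point $x\in T(x)$. By homogeneity, there are vectors $v_1,\dots,v_r$ with sum zero and with $\mu_x(v_j)>0$ for all $j$. Necessarily $r\ge2$.

Let $\sigma_j=v_1+\dots+v_j$. Perturb $x,v_1,\dots,v_{r-1}$ slightly, keeping $v_r=-\sigma_{r-1}$, so that $x$ is an interior point and $\ip{\nabla u_i(x)}{\sigma_j}\ne0$ for all $i$ and all $j<r$. This is possible because these are finitely many nonzero polynomials. The inequalities $\mu_x(v_j)>0$ persist, and now $\mu_x(\sigma_j)\ne0$ for all $j<r$. We have $\mu_x(\sigma_1)>0$, while $\mu_x(\sigma_{r-1})=\mu_x(-v_r)<0$ by~\eqref{eq-proper}. So $\mu_x(\sigma_j)>0>\mu_x(\sigma_{j+1})$ for some $j$. Take $a=\sigma_j$ and $b=v_{j+1}$.
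\end{proof}

For example, the theorem applies to three voters who divide a fixed budget among themselves by majority rule.

\subsection{Voter Control}

The inputs of the simulated circuit can also be supplied by the attendance of individual voters.

\begin{theorem}
\label{thm-voter}
Under majority rule, CCAV, DCAV, CCDV, and DCDV are \NP-complete, and \WP-complete with respect to $k$, for Euclidean voters in the plane.
\end{theorem}

\begin{proof}
Let $(\Phi,k)$ be an instance of WCS with $n$ inputs. For adding voters, let $\Psi=\Phi$ and $k'=k$. For deleting voters, let $\Psi(\xi)=\Phi(\bar\xi)$ and $k'=n-k$. Let $M=O(|\Phi|)$ be large enough to hold all columns and heights used below.

\medskip\noindent\textbf{The grid.}
Identify the plane with $\mathbb{C}$. The point $\omega=(20M+\im)/(20M-\im)$ has rational coordinates, modulus $1$, and argument $\theta\in[\frac1{11M},\frac1{10M}]$. Let
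\[
\varepsilon=\frac1{100M^2},\qquad \rho=\frac{\varepsilon}{100},\qquad y(c,h)=(1-\varepsilon h)\,\omega^c\quad(c,h\in[M]).
\]
There are three parties. Party $A$ is located at $3+3\im$, party $B$ at $3-3\im$, and all members of party $K$ lie within $2\rho$ of the origin.

The grid points have the form $re^{\im\varphi}$ with $0.99\le r\le1$ and $0\le\varphi\le0.1$. The squared distance from such a point to $3\pm3\im$ is $r^2-6r(\cos\varphi\pm\sin\varphi)+18$. In this range, its derivative in $r$ lies in $[-5,-3]$. Its derivative in $\varphi$ is at most $-5$ for $A$ and at least $5$ for $B$. So, within a column, $A$ and $B$ both prefer the lower point, by at least $3\varepsilon$ in squared distance. Between different columns they disagree, each by at least $5\theta-5\varepsilon M\ge3\varepsilon$. A voter at the origin prefers the higher point, by at least $\varepsilon$. Moving the candidates and the members of $K$ by at most $2\rho$ changes these margins by less than $50\rho<\varepsilon$.

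Suppose that any two parties form a strict majority. Of two candidates at different heights, the lower one then beats the higher one if they share a column, and the higher one beats the lower one otherwise. So (G1)--(G3) hold for candidates within $2\rho$ of the grid points, and (G3) holds for all $c\ne c'$. Consequently, Lemma~\ref{lem-stage} holds for any disjoint $I$ and $O$.

\medskip\noindent\textbf{The voters.}
Let $R=10n$, and let $\nu_j=\im\,\omega^{5j}$ for $j\in[n]$. Parties $A$ and $B$ have $2R$ voters each. Party $K$ consists of
\begin{itemize}
\item $R$ voters at $2\rho\nu_1$;
\item $R+1-k'$ voters at the origin; and
\item for each $j\in[n]$, one \emph{swing voter} $j$ at $\rho\nu_j$.
\end{itemize}
For adding voters, the swing voters form the pool. For deleting voters, everyone is registered. The budget is $k$. After any permitted action each party has between $2R-n$ and $2R+n$ members, so any two parties form a strict majority.

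Let $H_j=\{z:\ip{z}{\nu_j}>\rho(1+\cos\theta)/2\}$. This half-plane contains party $A$, the voters at $2\rho\nu_1$, and swing voter $j$. All other voters lie outside its closure. Let $\Delta_j$ be the number of participating voters in $H_j$ minus the number outside it.

\medskip\noindent\textbf{The candidates.}
We use the construction of Theorem~\ref{thm-sim} for $\Psi$, with part~(1) replaced as follows. For each $j\in[n]$ and $\ell\in\{1,2\}$, take a new height $h$ above all earlier ones. Create the candidate $y^-=y(5j-\ell,h)$ and its mirror image $y^+$ in the boundary of $H_j$. The point $y^+$ is rational and lies within $2\rho$ of $y(5j+\ell,h)$. Voters in $H_j$ prefer $y^+$, and all others prefer $y^-$. For $\ell=1$, list $y^-$ and then $y^+$. For $\ell=2$, list $y^+$ and then $y^-$.

All these candidates lie in different columns. So the first candidate of each pair is viable, and the second is viable unless the first beats it. Hence
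\[
\text{column $5j+1$ is marked}\iff\Delta_j\ge0,\qquad
\text{column $5j-2$ is marked}\iff\Delta_j\le0 .
\]
Let $I_{\xi_j}=\{5j+1\}$ and $I_{\bar\xi_j}=\{5j-2\}$, and give the gates unused columns between $2$ and $M-1$. Parts~(2) and~(3) are unchanged, and their analysis applies to any pattern of marked input columns. Thus $q$ wins if the monotone circuit $G$ for $\neg\Psi$ outputs $1$ on the marks, and $p$ wins otherwise. The distinguished candidate is $p$ for constructive control and $q$ for destructive control. In both cases the controller succeeds exactly when $p$ wins. The construction takes polynomial time.

$(\Rightarrow)$ Suppose that $\Phi$ accepts an input. Add or delete the $k$ swing voters corresponding to its ones. Exactly $k'$ swing voters then participate, and their indicator vector $\xi$ satisfies $\Psi(\xi)=1$. We have $\Delta_j=(3R+\xi_j)-(3R+1-\xi_j)=2\xi_j-1$. So the marked input columns are exactly those of the true literals of $\xi$, the circuit $G$ outputs $0$, and $p$ wins.

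$(\Leftarrow)$ Suppose that $p$ wins after some permitted action, so that $G$ outputs $0$ on the marks. Define $\xi_j=1$ if $\Delta_j>0$, and $\xi_j=0$ otherwise. The column of every true literal of $\xi$ is marked. Since $G$ is monotone, it also outputs $0$ on the literals of $\xi$. Hence $\Psi(\xi)=1$, so $\Phi$ accepts some input and $(\Phi,k)$ is a Yes-instance.
\end{proof}

\section{Algorithmic Lower Bounds}
\label{sec-lb}

Although its candidates lie in a plane, the simulation has only linear overhead and uses exactly one optional candidate per input. This yields the following bounds, where $m=|C\cup D|$ and $O^*$ hides factors polynomial in the input length.

\begin{corollary}
Fix a locally intransitive legislature, such as any intransitive Euclidean one.
\begin{enumerate}
\item[(a)] Under the Exponential Time Hypothesis (ETH), CCAC and DCAC cannot be solved in time $O^*(2^{o(m)})$.
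\item[(b)] Under the Strong ETH, they cannot be solved in time $O^*((2-\epsilon)^{|D|})$ for any $\epsilon>0$.
\item[(c)] They remain \NP-complete for $k=|D|$. So, unless $\Pc=\NP$, the minimum number of added candidates cannot be approximated within any factor in polynomial time.
\item[(d)] Under ETH, none of the four candidate control problems can be solved in time $O^*(f(k)\,m^{o(k)})$ for a computable function $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a)--(c), apply Theorem~\ref{thm-sim} to a CNF formula with $n$ variables, or to its negation, and let $k=|D|=n$. For~(a), the sparsification lemma~\cite{IPZ} lets us start from a 3-CNF formula with $O(n)$ clauses, so that $m=O(n)$. For~(d), write \textsc{Clique} as an instance of WCS with one input per vertex. The reductions of Theorem~\ref{thm-hard} preserve $k$, and under ETH, cliques of size $k$ in $n$-vertex graphs cannot be detected in time $f(k)\,n^{o(k)}$~\cite{CHKX}.
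\end{proof}

Exhaustive search matches the bounds in (a), (b), and (d). The hardness also does not rely on high numerical precision. By Theorem~\ref{thm-sim}, it survives inverse-polynomial noise in the positions of the candidates, and the two possible winners are a constant distance apart. In particular, locating the winner to within $\gamma/3$ is already \Pc-hard.

\section{Conclusion}
\label{sec-con}

We have classified all Euclidean legislatures by the complexity of predicting the strategic amendment winner and of controlling it through the candidates. The results support three conclusions.
\begin{itemize}
\item Intransitivity is the exact dividing line. Beyond it, the number of voters, the dimension, and the decision rule do not affect the classification.
\item For a fixed intransitive Euclidean legislature with strategic voters, the amendment procedure resists candidate control and the successive procedure does not. This reverses the comparison obtained in~\cite{Yang} for sincere voters with arbitrary rankings.
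\item Two policy dimensions suffice to make all eight standard control problems \WP-complete under strategic majority voting.
\end{itemize}

Several questions remain open.
\begin{itemize}
\item Beyond Euclidean preferences, we have only a sufficient condition for hardness. What happens for legislatures that are intransitive but not locally intransitive?
\item Our controller cannot reorder the agenda. For which fixed legislatures is it hard to find an order that makes a given candidate win?
\item We have assumed that a challenger needs a winning coalition. Rules that instead demand a supermajority to retain the incumbent are not covered.
\item Our lower bounds are for the worst case and for fully informed voters. It would be useful to know what remains of them for randomly placed candidates or under incomplete information.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{Bach} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig. $k$-majority digraphs and the hardness of voting with a constant number of voters. \emph{J. Comput. Syst. Sci.}, 105, 2019.

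\bibitem{Banks} J.~S. Banks. Sophisticated voting outcomes and agenda control. \emph{Soc. Choice Welf.}, 1, 1985.

\bibitem{BG} S.~Barber\`a and A.~Gerber. Sequential voting and agenda manipulation. \emph{Theor. Econ.}, 12, 2017.

\bibitem{BTT} J.~J. Bartholdi III, C.~A. Tovey, and M.~A. Trick. How hard is it to control an election? \emph{Math. Comput. Model.}, 16, 1992.

\bibitem{BCNW} R.~Bredereck, J.~Chen, R.~Niedermeier, and T.~Walsh. Parliamentary voting procedures: Agenda control, manipulation, and uncertainty. \emph{J. Artif. Intell. Res.}, 59, 2017.

\bibitem{Bro} F.~E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. \emph{Math. Ann.}, 177, 1968.

\bibitem{CFNT} J.~Chen, P.~Faliszewski, R.~Niedermeier, and N.~Talmon. Elections with few voters: Candidate control can be easy. \emph{J. Artif. Intell. Res.}, 60, 2017.

\bibitem{CHKX} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.

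\bibitem{Cook} S.~A. Cook. A taxonomy of problems with fast parallel algorithms. \emph{Inf. Control}, 64, 1985.

\bibitem{DDH} O.~A. Davis, M.~H. DeGroot, and M.~J. Hinich. Social preference orderings and majority rule. \emph{Econometrica}, 40, 1972.

\bibitem{DF} R.~G. Downey and M.~R. Fellows. \emph{Fundamentals of Parameterized Complexity}. Springer, 2013.

\bibitem{EK} J.~M. Enelow and D.~H. Koehler. The amendment in legislative strategy: Sophisticated voting in the U.S.\ Congress. \emph{J. Politics}, 42, 1980.

\bibitem{EST} B.~Escoffier, O.~Spanjaard, and M.~Tydrichov\'a. Weighted majority tournaments and Kemeny ranking with 2-dimensional Euclidean preferences. \emph{Discrete Appl. Math.}, 318, 2022.

\bibitem{Farq} R.~Farquharson. \emph{Theory of Voting}. Yale University Press, 1969.

\bibitem{HHR} E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe. Anyone but him: The complexity of precluding an alternative. \emph{Artif. Intell.}, 171, 2007.

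\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.

\bibitem{Lad} R.~E. Ladner. The circuit value problem is log space complete for P. \emph{SIGACT News}, 7, 1975.

\bibitem{Mad} P.~Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

\bibitem{McK} R.~D. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. \emph{J. Econ. Theory}, 12, 1976.

\bibitem{Peters} D.~Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

\bibitem{Sch78} N.~Schofield. Instability of simple dynamic games. \emph{Rev. Econ. Stud.}, 45, 1978.

\bibitem{Sch84} N.~Schofield. Social equilibrium and cycles on compact sets. \emph{J. Econ. Theory}, 33, 1984.

\bibitem{SW} K.~A. Shepsle and B.~R. Weingast. Uncovered sets and sophisticated voting outcomes with implications for agenda institutions. \emph{Am. J. Polit. Sci.}, 28, 1984.

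\bibitem{Woe} G.~J. Woeginger. Banks winners in tournaments are difficult to recognize. \emph{Soc. Choice Welf.}, 20, 2003.

\bibitem{Yang} Y.~Yang. On the parameterized complexity of controlling amendment and successive winners. arXiv:2501.00860, 2025.

\end{thebibliography}

\end{document}
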